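# Gradient Clipping with Independent Random Gains Accelerates Saddle Avoidance in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods for nonconvex optimization rely on momentum or on carefully ordered stepsizes. We show that clipped gradient tracking with a constant stepsize and a constant threshold needs neither. It suffices that each agent multiply its gradient estimate by an independent heavy-tailed scalar before clipping it. Assume exact local gradients, Lipschitz gradients and Hessians, and gains with tail index $s\in(1/2,1)$. With high probability, all agents reach gradient norm $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-(3+s)/2})$ iterations. As $s\downarrow1/2$, the exponent approaches $7/4$, which is optimal among all first-order methods. With small perturbations, the same bound also gives smallest Hessian eigenvalue at least $-\mathcal O(\epsilon^b)$ for any $b\le1/2$ with $b<2-1/s$, at a cost polylogarithmic in the dimension. In particular, a standard $\epsilon$-second-order stationary point is reached in $\tilde{\mathcal O}(\epsilon^{-11/6-\iota})$ iterations for every $\iota>0$. Each iteration uses a number of gossip rounds logarithmic in $1/\epsilon$. The bounds are polynomial in the number of agents, and polylogarithmic in it if the agents share their gains. For a single agent, removing either the clipping or the randomness brings back an $\Omega(\epsilon^{-2})$ lower bound.

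## 1 Introduction

In distributed learning, estimation and control, $N$ agents often have to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x), \tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$ and messages travel along the edges of a directed graph. When $F$ is nonconvex, a small gradient may indicate a saddle point, so one also asks for a nearly positive semidefinite Hessian.

In the centralized setting, perturbed gradient descent finds such a point in $\tilde{\mathcal O}(\epsilon^{-2})$ iterations (Jin et al., 2017; 2021). Momentum lowers this to $\tilde{\mathcal O}(\epsilon^{-7/4})$ (Jin et al., 2018). Accelerated methods typically supervise their own progress through restarts, curvature tests or descent tests. In a network, all agents must agree on the outcome of each test.

Anonymous (n.d.) proposed that gradient clipping could supply a speedup with no such supervision. That work clips the tracking variable of a gradient-tracking method, keeps the stepsize and threshold constant, and states an $\mathcal O(\epsilon^{-3})$ bound. This bound does not separate clipped from unclipped methods, since a single agent already attains $\tilde{\mathcal O}(\epsilon^{-2})$ without clipping. Moreover, clipping only shortens steps. It can therefore help only by making very long steps safe, and something else must supply those steps. We show that independent noise can supply them.

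### 1.1 Our Contributions

- **Acceleration without momentum or a schedule.** Our algorithm applies the same randomized update at every iteration. It reaches an $\epsilon$-first-order stationary point in $\tilde{\mathcal O}(\epsilon^{-7/4-\iota})$ iterations for any fixed $\iota>0$ (Theorem 4.2). To our knowledge, no method with i.i.d. stepsizes, clipped or not, was known to beat $\epsilon^{-2}$ for nonconvex functions with Lipschitz Hessians. The result is new even for $N=1$.
- **Accelerated saddle avoidance.** For any $b\in[0,1/2]$, gradient norm $\epsilon$ and curvature at least $-\mathcal O(\epsilon^b)$ are reached with exponent arbitrarily close to $\frac32+\frac1{4-2b}$ (Corollary 4.5). This exponent runs from $7/4$ to $11/6$. At the standard tolerance $b=1/2$ we beat perturbed gradient descent but do not match momentum.
- **No coordination of stepsizes.** Agents may draw their gains privately. They run no test and keep no counter across iterations. They do need synchronous gossip rounds and bounds on the problem and network constants.
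- **Both ingredients are needed.** For $N=1$, the method needs $\Omega(\epsilon^{-2})$ iterations with constant probability once clipping is removed, for every stepsize and gain cap. The same holds for clipping with no randomness (Theorem 4.7).

### 1.2 Related Work

**Distributed Optimization** We use the push–pull form of gradient tracking (Pu et al., 2021), push-sum weights (Kempe et al., 2003), and several gossip rounds per gradient (Scaman et al., 2017). Clipping the tracker follows Anonymous (n.d.), but we use none of that paper's theorems.

**Saddle-Point Avoidance** Distributed second-order guarantees appear in Tziotis et al. (2020), Vlaski & Sayed (2021) and Xian & Huang (2023). Our escape proof adapts the coupling argument of Jin et al. (2017; 2021). Ending an epoch by displacement and examining its average iterate is in the spirit of Li & Lin (2023). The exponent $7/4$ cannot be improved in high dimension by deterministic (Zhou, 2026) or randomized (Zhang et al., 2026) first-order methods.

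**Gradient Clipping and Long Steps** Normalization was used against saddle points by Levy (2016). Clipping is known to help under relaxed smoothness (Zhang et al., 2020), whereas our objectives are uniformly smooth. The closest rates are those of Liu et al. (2026) and He & Jiang (2026). They reach first-order stationary points in $\tilde{\mathcal O}(\epsilon^{-7/4})$ and $\mathcal O(\epsilon^{-7/4})$ steps without momentum, using epochs of specially ordered stepsizes that are clipped adaptively. Order is also essential to the fractal schedules of Agarwal et al. (2021).

**Random Stepsizes** I.i.d. stepsizes with arcsine-distributed inverses accelerate asymptotically on quadratics (Kalousek, 2017) and on separable strongly convex functions (Altschuler & Parrilo, 2024). Our critical index $1/2$ is the tail index of that stepsize law in the ill-conditioned limit. Our result is nonasymptotic and needs neither convexity nor separability. Fractional moments are the classical tool for random multiplicative recursions (Kesten, 1973). Hodgkinson & Mahoney (2021) study multiplicative noise in optimization, and Wang et al. (2022) study how clipped heavy-tailed noise selects minima.

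## 2 Problem Formulation and Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_\infty$ is the maximum absolute row sum. We write $\operatorname{clip}_c(y)=\min\{1,c/\|y\|\}\,y$ and $F^\star=\inf F$. The notation $\tilde{\mathcal O}$ hides logarithmic factors, with the other problem parameters held fixed.

### 2.2 Distributed Optimization

**Assumption 2.1.** The matrix $\mathbf R$ is row-stochastic and its graph contains a spanning tree. The matrix $\mathbf C$ is column-stochastic and its graph is strongly connected. Both have positive diagonals.

By Perron–Frobenius theory, there are a probability vector $\pi$ with $\pi^\top\mathbf R=\pi^\top$, a positive vector $v$ with $\mathbf Cv=v$ and $\mathbf 1^\top v=N$, and constants $\Gamma\ge1$ and $\sigma<1$ such that

$$\max\{\|\mathbf R^k-\mathbf 1\pi^\top\|_\infty,\ \|\mathbf C^k-v\mathbf 1^\top/N\|_\infty\}\le\Gamma\sigma^k. \tag{2}$$

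**Assumption 2.2.** Each $\nabla f_i$ is $L_i$-Lipschitz, with $L=\frac1N\sum_iL_i$, and $\nabla^2F$ is $\rho$-Lipschitz. The agents start at a common point $x^0$. The accuracy satisfies $0<\epsilon\le L^2/\rho$, and $\Delta\ge\max\{F(x^0)-F^\star,\,L\epsilon/\rho\}$.

Replacing $f_i(x)$ by $\rho^2L^{-3}f_i(Lx/\rho)$ makes $L=\rho=1$. It turns $\epsilon$ into $\rho\epsilon/L^2$ and $\Delta$ into $\rho^2\Delta/L^3$. We call these *normalized units*.

### 2.3 Saddle Points

**Definition 2.3.** A point $x$ is *$(\epsilon,\gamma)$-stationary* if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))\ge-\gamma$. For $\gamma=\sqrt{\rho\epsilon}$ it is an *$\epsilon$-second-order stationary point*.

## 3 Proposed Algorithm

**Algorithm 1** (Clipped Gradient Tracking with Random Gains)

*Parameters:* stepsize $\alpha$, threshold $c_0$, gain cap $M$, noise amplitude $\theta$, gossip count $B$.

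*Initialization:* $x_i^0=x^0$, $\ y_i^0=\sum_j[\mathbf C^B]_{ij}\nabla f_j(x^0)$, $\ w_i=\sum_j[\mathbf C^B]_{ij}$.

For $k=0,1,\dots$, each agent $i$ draws $W_i^k$ and $\xi_i^k$, and the agents compute

$$x_i^{k+1}=\sum_j[\mathbf R^B]_{ij}\Big(x_j^k-\alpha\operatorname{clip}_{c_0}\big(\min\{W_j^k,M\}\,y_j^k/w_j\big)+\theta\xi_j^k\Big),$$

$$y_i^{k+1}=\sum_j[\mathbf C^B]_{ij}\big(y_j^k+\nabla f_j(x_j^{k+1})-\nabla f_j(x_j^k)\big).$$

An iteration costs one local gradient per agent and $2B$ gossip rounds.

**Assumption 3.1.** The gains satisfy $\mathbb P(W_i^k>t)=t^{-s}$ for $t\ge1$, where $1/2<s<1$. The perturbations $\xi_i^k$ are uniform on the unit ball. All draws are independent, and we set $J=N$. Alternatively, all agents use the same gain in each iteration, and we set $J=1$.

For $N=1$, Algorithm 1 is ordinary perturbed clipped SGD in which the gradient noise is a scalar multiplier.

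To see why it can be fast, consider a direction of curvature $\lambda>0$. A step of size $a$ multiplies the gradient in that direction by $1-a\lambda$. Steps near $1/\lambda$ almost annihilate it, and much longer steps amplify it. For $s>1/2$ the first effect wins in a fractional moment, at every curvature at once. Clipping cuts the stepsize from above, so it removes the amplifying steps first. The contraction therefore survives clipping at any level (Lemma A.2). Meanwhile the mean stepsize is of order $\alpha M^{1-s}$, which gives fast motion along flat directions.

## 4 Theoretical Analysis

**Definition 4.1 (Parameter Choices).** Fix $\delta\in(0,1)$ and $b\in[0,1/2]$ with $b<2-1/s$. Choose $\kappa$ midway between $bs$ and $2s-1$, and let $q=8/\kappa$. In normalized units, let

$$\Lambda=C_0J\log\frac{2dN(1+\Delta)}{\epsilon\delta},\qquad D=\epsilon^{1/2}\Lambda^{-7q},$$

where $C_0$ is a sufficiently large constant depending only on $s$ and $b$. With $Y_0=\max_i\|\nabla f_i(x^0)\|$ and $v_{\min}=\min_iv_i$, set

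$$\alpha=\Lambda^{-4},\quad c_0=\Lambda^3D,\quad M=\Lambda^{4+5q}\epsilon^{-1/2},\quad\theta=D^3,\quad B\ge\frac{3\Lambda+\log(\Gamma(Y_0+N)/v_{\min})}{1-\sigma}.$$

Assumptions 2.1, 2.2 and 3.1 are in force in Sections 4.1 and 4.2. Throughout, $C$ and $c$ denote positive constants depending only on $s$ and $b$. In the original units, our iteration bound is

$$K=\Lambda^C\cdot\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big(\frac L{\sqrt{\rho\epsilon}}\Big)^s. \tag{3}$$

All proofs are in the Appendix.

### 4.1 Consensual Convergence to a First-order Stationary Point

**Theorem 4.2.** Use Definition 4.1 with $b=0$, with $d$ replaced by $1$ in $\Lambda$, and with $\theta=0$. With probability at least $1-\delta$, there is $k\le K$ such that $\|\nabla F(x_i^k)\|\le\epsilon$ for every agent $i$.

For small $\epsilon$ and large $d$, every randomized first-order method needs $\Omega(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$ queries (Zhang et al., 2026, Theorem 3.1). This is (3) at $s=1/2$, without the factor $\Lambda^C$.

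### 4.2 Saddle Avoidance and Convergence to a Second-order Stationary Point

**Theorem 4.3 (Escaping Saddle Points).** Use Definition 4.1 and normalized units. Suppose the average $\sum_i\pi_ix_i^k$ is within distance $D$ of a point $z$ with $\lambda_{\min}(\nabla^2F(z))\le-\epsilon^b/2$. Then, with conditional probability at least $1-e^{-\Lambda}$, it leaves this ball within $\Lambda^C\epsilon^{-s/2}$ iterations.

**Theorem 4.4 (Converging to a Second-order Stationary Point).** Use Definition 4.1. With probability at least $1-\delta$, there is $k\le K$ such that every $x_i^k$ is $\big(\epsilon,\,L(\rho\epsilon/L^2)^b\big)$-stationary.

Taking $s$ slightly above $1/(2-b)$ gives the following.

**Corollary 4.5.** For every $b\in[0,1/2]$ and $\iota>0$, a suitable $s$ gives the guarantee of Theorem 4.4 in $\tilde{\mathcal O}\big(\epsilon^{-\frac32-\frac1{4-2b}-\iota}\big)$ iterations. In particular, all agents reach $\epsilon$-second-order stationary points in $\tilde{\mathcal O}(\epsilon^{-11/6-\iota})$ iterations.

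**Remark 4.6.** For these parameters, the exponent $(3+s)/2$ is exact. On a line of slope $2\epsilon$, a single agent advances by at most $\Lambda^C\epsilon^{(1+s)/2}$ per iteration on average, and the line may have length $1/\epsilon$. The power of $\Lambda$ in (3) is large and grows as $s\downarrow1/(2-b)$, so we make no claim about practical accuracies.

Table 1: Iteration bounds with exact gradients.

| Setting | Reference | Mechanism | Order of stationarity | Iterations |
|---|---|---|---|---|
| Centralized | Jin et al. (2021) | perturbation | second | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Centralized | Jin et al. (2018) | momentum, tests | second | $\tilde{\mathcal O}(\epsilon^{-7/4})$ |
| Centralized | Liu et al. (2026); He & Jiang (2026) | ordered adaptive steps | first | $\tilde{\mathcal O}(\epsilon^{-7/4})$ |
| Distributed | Anonymous (n.d.), as stated | clipping, one gossip round | second | $\mathcal O(\epsilon^{-3})$ |
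| Distributed | This work | clipping, i.i.d. gains | first | $\tilde{\mathcal O}(\epsilon^{-7/4-\iota})$ |
| Distributed | This work | clipping, i.i.d. gains | second | $\tilde{\mathcal O}(\epsilon^{-11/6-\iota})$ |

### 4.3 Both Clipping and Randomness Are Needed

**Theorem 4.7.** Let $N=d=1$, let $s\in(1/2,1)$, and let $\epsilon$ be sufficiently small. Run Algorithm 1 in either of the following ways.

1. Without clipping: $c_0=\infty$, with any $\alpha>0$, $M\in[1,\infty]$ and $\theta\in[0,\epsilon]$.
2. Without randomness: $M=1$ and $\theta=0$, with any $\alpha,c_0>0$.

Then there are a function with $L=\rho=1$ and a starting point with $F(x^0)-F^\star\le C$ such that, with probability at least $c$, all of the first $c\epsilon^{-2}$ iterates have $|F'|>\epsilon$.

## 5 Conclusions

Clipping with a fixed threshold converts independent heavy-tailed gains into acceleration, and the first-order rate comes arbitrarily close to the optimal exponent. We do not know whether the exponent $11/6$ for standard second-order stationarity can be lowered to $7/4$ with polylogarithmic dependence on the dimension. The case of one gossip round per iteration also remains open.

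## References

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

Anonymous. Gradient clipping accelerates saddle avoidance in distributed optimization. Manuscript under review, n.d.

C. He and X. Jiang. Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.

L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 68(2), 2021.

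Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 17, 2017.

D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

K. Y. Levy. The power of normalization: Faster evasion of saddle points. arXiv:1611.04831, 2016.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 24, 2023.

Y. Liu, Z. Zeng, and J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

S. Pu, W. Shi, J. Xu, and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Trans. Autom. Control*, 66(1), 2021.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

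I. Tziotis, C. Caramanis, and A. Mokhtari. Second order optimality in decentralized non-convex optimization via perturbed gradient tracking. *NeurIPS*, 2020.

S. Vlaski and A. H. Sayed. Distributed learning in non-convex environments, Part II: Polynomial escape from saddle-points. *IEEE Trans. Signal Process.*, 69, 2021.

X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.

W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

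## A Preliminary Results

We work in normalized units, so $\epsilon\le1$ and $\Delta\ge\epsilon$. The constant $C_0$ is chosen last. Thus $\Lambda$ exceeds every constant below, and $e^\Lambda$ exceeds each product of powers of $\Lambda,1/\epsilon,d,N,\Delta,1/\delta$ that occurs. Define

$$G=\epsilon\Lambda^{-12q},\qquad\ell=\alpha c_0=D/\Lambda,\qquad S=\alpha M=D/G=\Lambda^{5q}\epsilon^{-1/2},$$

$$n=\lceil\Lambda^{10}S^s\rceil,\qquad n_*=\lfloor\Lambda^{12}S^s\rfloor,\qquad\tau=\Lambda^{13}S.$$

Since $q>8$ and $J\le\Lambda$, we have

$$D^2/G=SD=\Lambda^{-2q},\qquad\tau D^2\le\ell,\qquad 2n_*D^3\le D^2/2,\qquad J\alpha^s\le1/\Lambda. \tag{4}$$

Write $x_k=\sum_i\pi_ix_i^k$ and $g_k=\nabla F(x_k)$. Let $\omega=\pi$ for private gains, and let $\omega_1=1$ for a shared gain.

**Lemma A.1.** For all $k$ and all realizations, $\|x_i^k-x_k\|\le e^{-2\Lambda}$ and

$$x_{k+1}=x_k-a_kg_k+p_k,\qquad a_k=\sum_{j=1}^J\omega_j\min\{\alpha W_j^k,U_k\},\qquad U_k=\min\{S,\ell/\|g_k\|\}.$$

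Here $p_k=\theta\sum_i\pi_i\xi_i^k+\zeta_k$, where $\|\zeta_k\|\le e^{-2\Lambda}$ and $\zeta_k$ does not depend on the $\xi_i^k$. In particular, $a_k\|g_k\|\le\ell$ and $\|p_k\|\le2D^3$.

*Proof.* Let $\beta=\Gamma\sigma^B\le e^{-3\Lambda}v_{\min}/(Y_0+N)$. Column-stochasticity gives $\bar y^k:=\frac1N\sum_iy_i^k=\frac1N\sum_i\nabla f_i(x_i^k)$. Put

$$E_x^k=\max_i\|x_i^k-x_k\|,\qquad E_y^k=\max_i\|y_i^k-v_i\bar y^k\|.$$

Each local move has length at most $\ell+\theta\le1$. By (2), $E_x^{k+1}\le\beta(E_x^k+1)$, so $E_x^k\le2\beta$. Hence $\|x_i^{k+1}-x_i^k\|\le3$ and $\|\bar y^k-g_k\|\le2\beta$.

Since $L_i\le N$, we have $E_y^0\le\beta Y_0$ and $E_y^{k+1}\le\beta(E_y^k+3N)$. So $E_y^k\le\beta(Y_0+6N)$. Also $|w_i-v_i|\le\beta$. Therefore

$$y_i^k/w_i=(1+u_i)g_k+e_i^k,\qquad|u_i|+\|e_i^k\|\le Ce^{-3\Lambda}.$$

The map $\operatorname{clip}_\ell$ is 1-Lipschitz, and multiplying its argument by $1+u_i$ changes its value by at most $|u_i|\ell$. So replacing $y_i^k/w_i$ by $g_k$ changes each local step by at most $CSe^{-3\Lambda}\le e^{-2\Lambda}$. Averaging with $\pi$ finishes the proof. □

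For $\nu\in(0,1/2]$ and $t\ge0$, define

$$m(t)=\sqrt{(1-t)^2+\nu^2t^2}+\nu t,\qquad\psi(t)=\min\{t,t^\kappa\}.$$

We have $m(t)\ge|1-t|+\nu t\ge\nu$ and $1-t\le m(t)\le1+2t$. Moreover,

$$|1-a\lambda|\le m(a\mu)\qquad\text{for }\mu\le\lambda\le(1+\nu)\mu. \tag{5}$$

**Lemma A.2 (Contraction at Every Clipping Level).** There is $\nu$, depending only on $s$ and $\kappa$, with the following property. For all $\mu\in(0,1]$ and $U>0$, the step $a=\sum_j\omega_j\min\{\alpha W_j,U\}$ satisfies

$$\mathbb E\,m(\mu a)^\kappa\le1-c\Lambda^{-4}\mu^s\min\{\mu U,1\}.$$

Also, $\mathbb E\,\psi(\mu\alpha\max_jW_j)\le\mu^s$.

*Proof.* Let $\varphi=m^\kappa$ and

$$I=\int_0^\infty\varphi'(t)t^{-s}\,dt=s\int_0^\infty(\varphi(t)-1)t^{-s-1}\,dt.$$

We have $|\varphi(t)-1|\le\psi(2t)$ and $\kappa<s<1$. By dominated convergence, as $\nu\to0$,

$$I\to-\kappa\int_0^1(1-t)^{\kappa-1}t^{-s}dt+\kappa\int_1^\infty(t-1)^{\kappa-1}t^{-s}dt=\kappa\big[\mathrm B(\kappa,s-\kappa)-\mathrm B(\kappa,1-s)\big].$$

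The beta function decreases in its second argument, and $s-\kappa>1-s$. So the limit is negative. Fix $\nu$ with $I<0$.

The function $m$ is convex with $m'(0)<0$, so $\varphi$ first decreases and then increases. Choose $t_0\in(0,1]$ with $\varphi'\le-c$ on $[0,t_0]$. Direct differentiation gives $|\varphi'(t)|+|\varphi''(t)|\le C(1+t)^{\kappa-1}$.

*One gain.* Let $T=\min\{\beta W,u\}$ with $0<\beta\le\alpha$. Then

$$\mathbb E\varphi(T)-1=Q(u):=\int_0^u\varphi'(t)\min\{1,(\beta/t)^s\}\,dt.$$

For $u\le t_0$, this is at most $-c\,\mathbb ET$. For $u>t_0$, the sign pattern of $\varphi'$ gives $Q(u)\le\max\{Q(t_0),Q(\infty)\}$. Here $Q(t_0)\le-c\beta^s$ and $Q(\infty)\le I\beta^s+C\beta\le-c\beta^s$. Integrating the tail gives $\mathbb E\psi(\beta W)\le C\beta^s$. Hence, for every $u$,

$$\mathbb E\varphi(T)-1\le-c\,\mathbb E\min\{T,1\},\qquad\mathbb E\psi(T)\le C\,\mathbb E\min\{T,1\}. \tag{6}$$

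The second inequality is trivial for $u\le1$. For $u>1$ it follows from $\mathbb E\min\{T,1\}\ge\beta^s$.

*Several gains.* Write $\mu a=\sum_jT_j$, where the $T_j$ are independent and of the form just treated. For $t,r\ge0$,

$$\varphi(r+t)-\varphi(r)-(\varphi(t)-1)=\int_0^t[\varphi'(r+u)-\varphi'(u)]\,du\le C\min\{r,1\}\psi(t).$$

Add the $T_j$ one at a time. Each partial sum $r$ has $\mathbb E\min\{r,1\}\le CJ\alpha^s\le C/\Lambda$, so (6) absorbs the cross terms. This gives

$$\mathbb E\varphi(\mu a)-1\le-c\sum_j\mathbb E\min\{T_j,1\}\le-c\,\mathbb E\min\{\alpha\mu W,\mu U,1\}\le-c(\alpha\mu)^s\min\{\mu U,1\}.$$

The middle step uses $\min\{\omega_jt,1\}\ge\omega_j\min\{t,1\}$. Finally, $\mathbb E\psi(\mu\alpha\max_jW_j)\le CJ(\alpha\mu)^s\le\mu^s$. □

We also use an elementary bound. If $x\ge\nu f_j>0$ and $u_j\ge0$ for all $j$, then

$$\Big(x+\sum_ju_jf_j\Big)^\kappa\le x^\kappa+C\sum_j\psi(u_j)f_j^\kappa. \tag{7}$$

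Indeed, increments of a concave function are subadditive, and each is at most $\min\{\kappa x^{\kappa-1}u_jf_j,(u_jf_j)^\kappa\}$.

## B Proof for Consensual Convergence to a First-order Stationary Point

This section holds for any $\theta\in[0,D^3]$ and does not use the dimension. For a point $z$, let $H=\nabla^2F(z)$ and $h(x)=\nabla F(z)+H(x-z)$. Then $\|\nabla F(x)-h(x)\|\le\|x-z\|^2/2$.

### B.1 Function Descent Inequality

Divide the trajectory into *epochs*. Epoch $j$ starts at an iterate $z_j$, with $z_1=x_0$. It ends at the first later iterate $z_{j+1}$ whose distance from $z_j$ exceeds $D$. Its *mass* is $\tau_j=\sum_ka_k$ and its *average* is $\bar z_j=\sum_ka_kx_k/\tau_j$, where both sums run over its steps.

**Lemma B.1.** If each of the first $P$ epochs ends within $n_*$ steps and has mass at most $\tau$, then $P\le2+40\tau\Delta/D^2$.

*Proof.* Consider epochs $j$ and $j+1$, and take $z=z_{j+1}$. All their iterates lie within $3D$ of $z$. By (4),

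$$x_{k+1}=x_k-a_kh(x_k)+e_k,\qquad\sum_k\|e_k\|\le16\tau D^2+2\ell\le18\ell.$$

*Step 1: a monotone shadow.* We construct a path $\tilde x_k$ near $x_k$ that is monotone in each coordinate of an eigenbasis of $H$. We work separately in spectral subspaces.

On the negative eigenspace, solve $\tilde x_{k+1}=\tilde x_k-a_kh(\tilde x_k)$ backward from the final iterate. The backward maps are nonexpansive, so the error is at most $18\ell$. Each coordinate of $h(\tilde x_k)$ keeps its sign, so the path is monotone.

On the eigenvalues in $[0,1/\tau]$, solve the same recursion forward. All factors $1-a_k\lambda$ lie in $[0,1]$, and the same conclusions hold.

Split the remaining spectrum into at most $\Lambda$ intervals $(\mu/2,\mu]$. On each, solve forward until the first $k$ with $a_k\mu>1$, and keep the shadow constant afterwards. At any step with $a_k\mu>1$ we have $\|g_k\|\le\ell\mu$ and $1/\mu\le\tau$. In this subspace, $x_k$ is therefore within

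$$(2/\mu)(\ell\mu+8D^2)\le18\ell$$

of the zero of $h$, and $x_{k+1}$ is within $20\ell$. Any other step increases that distance by at most $\|e_k\|$. From the first such step on, the iterates thus stay within $38\ell$ of the zero, and the frozen shadow is within $36\ell$ of it.

Summing squares over the subspaces gives $\|\tilde x_k-x_k\|\le C\ell\sqrt\Lambda=CD/\sqrt\Lambda$.

*Step 2: comparing averages.* In each coordinate, the shadow versions of $z_j,\bar z_j,z_{j+1},\bar z_{j+1},z_{j+2}$ occur in monotone order. Transferring this to the true points gives

$$\langle z_{j+1}-z_j,\bar z_{j+1}-\bar z_j\rangle\ge\|z_{j+1}-\bar z_j\|^2-CD^2/\sqrt\Lambda,$$

$$\langle z_{j+2}-z_{j+1},\bar z_{j+1}-\bar z_j\rangle\ge\|\bar z_{j+1}-z_{j+1}\|^2-CD^2/\sqrt\Lambda.$$

Because $h$ is affine, $\|h(\bar z_i)-(z_i-z_{i+1})/\tau_i\|\le18\ell/\tau_i$ for $i=j,j+1$. The quadratic Taylor model at $z$ gives

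$$F(\bar z_{j+1})-F(\bar z_j)\le\tfrac12\langle h(\bar z_j)+h(\bar z_{j+1}),\bar z_{j+1}-\bar z_j\rangle+CD^3,$$

and $D^3\le D\ell/\tau_j$ by (4). Combining these bounds,

$$F(\bar z_{j+1})-F(\bar z_j)\le-\frac{\|z_{j+1}-\bar z_j\|^2-D^2/8}{2\tau_j}-\frac{\|\bar z_{j+1}-z_{j+1}\|^2-D^2/8}{2\tau_{j+1}}.$$

*Step 3: summation.* We have $\|\bar z_j-z_j\|^2+\|z_{j+1}-\bar z_j\|^2\ge D^2/2$. Summing over $j<P$ therefore gives

$$F(\bar z_P)-F(\bar z_1)\le-\frac{(P-2)D^2}{8\tau}+\frac{D^2}{\tau_1}+\frac{D^2}{\tau_P}.$$

In any epoch, $D\le\tau_j\max_k\|g_k\|+\ell$. Using $\|\nabla F\|^2\le2(F-F^\star)$, we get

$$D^2/\tau_j\le2D(\|\nabla F(\bar z_j)\|+2D)\le F(\bar z_j)-F^\star+6D^2.$$

Also $F(\bar z_1)-F^\star\le2\Delta+D^2$. Hence $(P-2)D^2/(8\tau)\le4\Delta+14D^2\le5\Delta$. □

### B.2 Small Gradients inside a Ball

Partition the spectrum of $H$ into *bands*, each with a scale $\mu\in[D,1]$:

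- the middle band $[-D,D]$, with $\mu=D$;
- negative bands $[-2\mu,-\mu)$, with $\mu=2^jD$;
- positive bands $(\mu,(1+\nu)\mu]$, with $\mu=(1+\nu)^jD$.

There are fewer than $\Lambda$ bands. For a band with spectral projection $\Pi$, write $y_k=\|\Pi h(x_k)\|$. If $\|x_k-z\|\le D$, then $\|g_k-h(x_k)\|\le D^2$ and

$$h(x_{k+1})=(I-a_kH)h(x_k)-a_kH(g_k-h(x_k))+Hp_k.$$

It follows that

$$y_{k+1}\le m(a_k\mu)y_k+2a_k\mu D^2+2D^3\qquad\text{in a positive band}, \tag{8}$$

$$y_{k+1}\ge y_k+\tfrac12a_k\mu y_k-\|p_k\|\qquad\text{in a negative band, if }y_k\ge4D^2. \tag{9}$$

In the following lemmas we relabel the current time as $0$ and condition on the past.

**Lemma B.2.** Suppose $\|x_0-z\|\le D$. With probability at least $1/2$, there is $k<n$ with $\|x_k-z\|>D$ or $\|g_k\|\le G$.

*Proof.* Let $T$ be the first such $k$, capped at $n$. It suffices to show $\mathbb ET\le n/2$. For $k<T$, some band has $y_k\ge\|g_k\|/(2\Lambda)$. Call such a band *dominant* at time $k$. We bound the expected number of dominant times for each band.

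For $k\le T$ we have $\|\Pi(h(x_k)-\nabla F(z))\|\le4\mu D$. Call the band *steep* if $\|\Pi\nabla F(z)\|\ge10\mu D$. Otherwise $y_k\le14\mu D$ throughout.

*Steep bands and negative bands.* In a steep band, the component of $g_k$ along $\Pi\nabla F(z)$ is at least $y_k/3$ for $k<T$. The total displacement is at most $3D$, so $\sum_{k<T}a_ky_k\le CD$.

In a negative band, $(y_k-4D^2)_+$ changes by at most $6\mu D$ between times $0$ and $T$. It cannot decrease at a step with $y_k<4D^2$. By (9) and (4), the sum of $a_ky_k$ over the other steps is at most $CD$. These other steps include all dominant times.

In both cases, the sum of $a_k\|g_k\|$ over dominant times is at most $C\Lambda D$. For $k<T$ we have $S\|g_k\|\ge\ell$, and so

$$\mathbb E[a_k\mid\text{past}]\,\|g_k\|\ge\ell\,\mathbb P(\alpha W\ge S)\ge D\Lambda^{-5}S^{-s}.$$

The expected number of dominant times is therefore at most $C\Lambda^6S^s$.

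*The middle band, if not steep.* Here $y_k\le14D^2<G/(2\Lambda)$, so it is never dominant.

*Positive bands that are not steep.* Put $Z_k=y_k+D^2$. By (8) and $m(t)\ge1-t$,

$$Z_{k+1}\le m(a_k\mu)Z_k+(3a_k\mu+2D)D^2.$$

Let $r_k=\Lambda^{-4}\mu^s\min\{\mu U_k,1\}$. Lemma A.2, inequality (7) and $D\le\mu^s$ give

$$\mathbb E[Z_{k+1}^\kappa\mid\text{past}]\le(1-cr_k)Z_k^\kappa+C\mu^sD^{2\kappa}.$$

Summing up to $T$,

$$\mathbb E\sum_{k<T}r_kZ_k^\kappa\le C(\mu D)^\kappa+Cn\mu^sD^{2\kappa}.$$

At a dominant time, $G<\|g_k\|\le28\Lambda\mu D$. This implies $r_k\ge c\Lambda^{-6}\mu^s$, $Z_k\ge G/(2\Lambda)$ and $\mu S\ge c/\Lambda$. So the expected number of dominant times is at most

$$C\Lambda^7\big[S^s(\mu S)^{\kappa-s}+n(D^2/G)^\kappa\big]\le C\Lambda^8S^s+C\Lambda^{-9}n.$$

Summing over all bands gives $\mathbb ET\le C\Lambda^9S^s+C\Lambda^{-8}n\le n/2$. □

### B.3 Proof for Theorem 4.2

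Define the unclipped steps

$$A_k=\sum_j\omega_j\min\{\alpha W_j^k,S\}\ge a_k,\qquad\bar A_k=\max_j\min\{\alpha W_j^k,S\}\ge A_k\ge\alpha.$$

**Lemma B.3.** Let $\mathcal T\subset\mathbb R^d$ be a Borel set. Suppose that every epoch, conditionally on its start, ends or visits $\mathcal T$ within $n_*$ steps with probability at least $1-e^{-\Lambda}$. Then $x_k$ visits $\mathcal T$ within $K$ steps with probability at least $1-\delta$.

*Proof.* We have $A_k\le S$ and $\mathbb EA_k\le S^{1-s}$, so $\mathbb Ee^{A_k/S}\le1+2S^{-s}$. The first $n_*$ steps of an epoch therefore have mass above $\tau$ with probability at most $\exp(2\Lambda^{12}-\Lambda^{13})\le e^{-\Lambda}$.

Let $P=\lceil3+40\tau\Delta/D^2\rceil$. With probability at least $1-2Pe^{-\Lambda}\ge1-\delta$, neither kind of failure occurs in the first $P$ epochs. On this event, avoiding $\mathcal T$ for $Pn_*$ steps would contradict Lemma B.1. Finally, $Pn_*\le\Lambda^C\Delta\epsilon^{-(3+s)/2}$, which is (3) in normalized units. □

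Take $\mathcal T=\{x:\|\nabla F(x)\|\le G\}$. Applying Lemma B.2 in $\lceil2\Lambda\rceil$ successive windows verifies the hypothesis of Lemma B.3. By Lemma A.1, when $x_k\in\mathcal T$, every agent has gradient norm at most $G+e^{-2\Lambda}\le\epsilon$. This proves Theorem 4.2. □

## C Escaping Saddle Points and Converging to a Second-order Stationary Point

Coupled trajectories can be compared only while they use the same stepsizes. We therefore need a window that contains no clipping and is long enough for escape. This is where the condition $b<2-1/s$ enters. Set

$$\gamma=\epsilon^b,\qquad n'=\lceil\Lambda^7\gamma^{-s}\rceil,\qquad\mu_0=(n')^{-1/s},\qquad\eta=\epsilon^{1/2}\Lambda^{-3q}=\Lambda^{4q}D.$$

Then $\mu_0\ge\gamma\Lambda^{-15}$, $\mu_0S\ge1$ and $n'\le n$. Since $b\le1/2$ and $\kappa>bs$,

$$\chi:=\max\{(\eta/\mu_0)^\kappa,\ \eta^\kappa\mu_0^{-s/2}\}\le\Lambda^{-8}. \tag{10}$$

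### C.1 A Comparison System

Let $\mu_1,\mu_2,\dots$ be the scales of the positive bands with scale at least $\mu_0$. Index $0$ stands for the rest of the spectrum. Put $m_{0,k}=1$, and $m_{i,k}=m(\mu_iA_k)$ for $i\ge1$. Define

$$X_{i,1}=1,\qquad X_{i,k+1}=m_{i,k}X_{i,k}+\eta\bar A_kX_k,\qquad X_k=\sum_{i\ge0}X_{i,k}. \tag{11}$$

This system depends only on the gains, and $X_k\ge1$.

**Lemma C.1.** With probability at least $1-6\Lambda^{-7}$, we have $\eta\sum_{k=1}^{n'}\bar A_kX_k\le\Lambda^q$.

*Proof.* Write $\mu_{ij}=\max\{\mu_i,\mu_j\}$, and define

$$Z_{i,k}=X_{i,k}+\sum_j\frac\eta{\mu_{ij}}X_{j,k},\qquad V_k=\sum_i\mu_i^{-s/2}Z_{i,k}^\kappa.$$

We have $\sum_j\eta/\mu_{ij}\le1$ and $m_{j,k}-m_{i,k}\le3\mu_{ij}\bar A_k$. Therefore

$$Z_{i,k+1}\le m_{i,k}Z_{i,k}+5\eta\bar A_kX_k=m_{i,k}Z_{i,k}+\sum_j(5\mu_{ij}\bar A_k)\frac{\eta X_{j,k}}{\mu_{ij}}.$$

Apply (7) with $f_j=\eta X_{j,k}/\mu_{ij}\le Z_{i,k}$, and then Lemma A.2 with $U=S$. This gives

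$$\mathbb E[Z_{i,k+1}^\kappa\mid\text{past}]\le\big(1-c\Lambda^{-4}\mu_i^s\mathbf 1_{i\ge1}\big)Z_{i,k}^\kappa+C\sum_j\eta^\kappa\mu_{ij}^{s-\kappa}Z_{j,k}^\kappa.$$

Since $\mu_0\le\mu_{ij}\le1$,

$$\eta^\kappa\mu_{ij}^{s-\kappa}(\mu_i\mu_j)^{-s/2}\le\eta^\kappa\mu_{ij}^{s/2-\kappa}\mu_0^{-s/2}\le\chi.$$

Using (10), we conclude that

$$\mathbb E[V_{k+1}\mid\text{past}]\le V_k+\sum_j\mu_j^{s/2}Z_{j,k}^\kappa\big(C\Lambda\chi-c\Lambda^{-4}\mathbf 1_{j\ge1}\big)\le(1+\mu_0^s)V_k.$$

Now $n'\mu_0^s=1$ and $V_1\le2\Lambda\mu_0^{-s/2}$, so $\mathbb EX_{0,n'+1}^\kappa\le6\Lambda$. The sum in the lemma equals $X_{0,n'+1}-1$. Markov's inequality and $\kappa q=8$ finish the proof. □

### C.2 Proof for Escaping Saddle Points

**Lemma C.2.** Suppose $\lambda_{\min}(H)=-\gamma_0\le-\gamma/2$, $\|x_0-z\|\le D$ and $\|g_0\|\le G$. Call a run *stuck* if, for all $1\le k\le n'+1$, we have $\|x_k-z\|\le D$ and $y_k\le2G$ in every negative band. A run is stuck with probability at most $1/2$.

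*Proof.* With probability at least $3/4$, the gains have all of the following properties:

1. $\bar A_0\le1$, and $\bar A_k\le1/\mu_0$ for $1\le k\le n'$.
2. At least $\Lambda^2/2$ indices $1\le k\le n'$ have $A_k\ge1/\gamma$.
3. The bound of Lemma C.1 holds.

Property 1 fails with probability at most $2J\alpha^s\le2/\Lambda$. For property 2, some $\omega_j$ is at least $1/J$, and $S\ge J/\gamma$. Hence $\mathbb P(A_k\ge1/\gamma)\ge(\alpha\gamma/J)^s\ge\Lambda^{-5}\gamma^s$, and Chebyshev's inequality applies. Fix gains with these three properties.

Let $\Pi_i$ be the projections corresponding to the indices in (11). The eigenvalues belonging to $\Pi_0$ are at most $2\mu_0$. By property 1, $I-A_kH$ is nonexpansive on the nonnegative part of that subspace.

*Step 1: a stuck run is not clipped at steps $1,\dots,n'$.* In the middle band, $y_k\le\|h(x_0)\|+2D^2\le2G$. Hence the projection of $g_k$ on the negative eigenspace has norm at most $3\Lambda G$. Also $\|g_1\|\le3G$.

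At an unclipped step,

$$g_{k+1}=(I-A_kH)g_k+e_k,\qquad\|e_k\|\le DA_k\|g_k\|+2D^3.$$

Let $Y_{i,k}=\|\Pi_ig_k\|$ for $i\ge1$. Let $Y_{0,k}$ be $3\Lambda G$ plus the norm of the part of $\Pi_0g_k$ in the nonnegative eigenspace. We show by induction that $Y_{i,k}\le4\Lambda GX_{i,k}$ for all $i$. This holds at $k=1$.

If it holds at $k$, then $\|g_k\|\le4\Lambda GX_k$. By property 3,

$$\bar A_k\|g_k\|\le4\Lambda^{1+q}G/\eta=4\Lambda^{1-q}D\le\ell.$$

So step $k$ is unclipped, that is, $a_k=A_k$. Since $\bar A_kX_k\ge\alpha$, we also have $\|e_k\|\le4\Lambda G\eta\bar A_kX_k$. Now (5) and (11) give the claim at $k+1$.

*Step 2: coupling.* Let $u$ be a unit eigenvector of $H$ for $-\gamma_0$, and choose an agent $l$ with $\pi_l\ge1/N$. Fix all perturbations except $\xi_l^0$. Suppose two values of $\xi_l^0$ produce stuck runs $x_k$ and $x_k'$ with $x_1-x_1'=\beta u$, where $|\beta|\ge e^{-\Lambda}$. By Step 1, both runs use the steps $A_k$. Define

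$$u_k=\frac{x_k-x_k'}{\beta\prod_{j=1}^{k-1}(1+A_j\gamma_0)}.$$

Then $u_1=u$, and Lemma A.1 gives

$$u_{k+1}=\frac{I-A_kH}{1+A_k\gamma_0}u_k+e_k',\qquad\|e_k'\|\le DA_k\|u_k\|+2e^{-\Lambda}.$$

The displayed operator has norm at most $m_{i,k}$ on the range of each $\Pi_i$, including $i=0$. Since $2e^{-\Lambda}\le\alpha D$, induction gives $\|\Pi_iu_k\|\le X_{i,k}$ and $\|e_k'\|\le2D\bar A_kX_k$. The operator fixes $u$, so property 3 gives

$$\langle u,u_{n'+1}\rangle\ge1-2D\Lambda^q/\eta\ge1/2.$$

By property 2, $\|x_{n'+1}-x'_{n'+1}\|\ge\frac12e^{-\Lambda}(3/2)^{\Lambda^2/2}>2D$. This contradicts both runs being stuck.

Thus the set of stuck values of $\xi_l^0$ meets each line parallel to $u$ in a set of diameter at most $Ne^{-\Lambda}/\theta$. The volume of the unit ball in $\mathbb R^{d-1}$ is at most $\sqrt d$ times that in $\mathbb R^d$. So this set has probability at most $\sqrt d\,Ne^{-\Lambda}/\theta\le1/4$. □

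**Proof of Theorem 4.3.** Consider a trial with three stages. The trial succeeds as soon as the iterate leaves the ball.

1. By Lemma B.2, with probability at least $1/2$, within $n$ steps the iterate leaves the ball or reaches $\|g_k\|\le G$.
2. From there, by Lemma C.2, with probability at least $1/2$, within $n'+1$ steps it leaves the ball or has $y_k>2G$ in a negative band.
3. From there, (9) and (4) give $\|g_k\|\ge2G-2D^2>G$ during the next $n$ steps, as long as it stays in the ball. So Lemma B.2 forces an exit with probability at least $1/2$.

A trial lasts at most $2n+n'+1$ steps and succeeds with conditional probability at least $1/8$. There is room for $\lceil8\Lambda\rceil$ trials in $n_*\le\Lambda^C\epsilon^{-s/2}$ steps. All of them fail with probability at most $e^{-\Lambda}$. □

### C.3 Proof for Converging to a Second-order Stationary Point

Let $\mathcal T$ be the set of $(G,\gamma/2+D)$-stationary points, and consider an epoch that starts at $z$.

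If $\lambda_{\min}(\nabla^2F(z))\le-\gamma/2$, the preceding proof shows that the epoch ends within $n_*$ steps with probability at least $1-e^{-\Lambda}$. Otherwise, every point within $D$ of $z$ with gradient norm at most $G$ lies in $\mathcal T$. Repeating Lemma B.2 then shows that the epoch ends or visits $\mathcal T$ within $n_*$ steps, with the same probability bound.

So Lemma B.3 applies. By Lemma A.1, every $x_i^k$ is $(\epsilon,\gamma)$-stationary when $x_k\in\mathcal T$. Undoing the normalization proves Theorem 4.4. □

## D Proof for Theorem 4.7

Let $F_0$ have slope $-2\epsilon$ on $(-\infty,1/\epsilon]$ and level off smoothly over the next unit interval. For small $\epsilon$ it has $L=\rho=1$ and $F_0(0)-\inf F_0\le3$.

**Without clipping.** The steps $A_k=\alpha\min\{W^k,M\}$ are i.i.d. If $\alpha>3$, take $F(x)=x^2/2$ and $x^0=1$. Then $|x^{k+1}|\ge2|x^k|-\epsilon\ge1$ for all $k$.

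Now let $\alpha\le3$ and $x^0=0$. Put $n=\lfloor c_1\epsilon^{-2}\rfloor$, with $c_1$ a small constant, and

$$t=\min\{\alpha M,\ \alpha n^{1/s},\ \epsilon^{-2}/4\}.$$

We have $\mathbb E\min\{A_k,\alpha n^{1/s}\}\le Ct$. This is immediate if $t$ equals one of the first two terms. Otherwise it follows from $\alpha n^{1/s-1}\le3n\le3t$.

Any $n$ given gains are all at most $n^{1/s}$ with probability at least $1/4$. By Markov's inequality, any $n$ given steps therefore sum to at most $Cnt$ with probability at least $1/8$. Independently, by Kolmogorov's inequality, the first $n$ partial sums of the perturbations stay in $[-1,1]$ with probability at least $1/2$. We work on these events. Let $t_1$ be a large constant.

If $t\le t_1$, use $F_0$. The first $n$ iterates stay below $C\epsilon nt_1+1\le1/\epsilon$, as required.

If $t>t_1$, let $j$ be the first index with $A_j\ge t$. Since $\alpha\le t\le\alpha M$,

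$$\mathbb E\sum_{k<j}A_k=\frac{\mathbb E[A_0;\,A_0<t]}{\mathbb P(A_0\ge t)}\le\frac t{1-s}.$$

By Markov's inequality and the pigeonhole principle, there is a deterministic $u\le Ct$ such that, with probability at least $c$,

$$\sum_{k<j}A_k\in[u,u+t/4]\quad\text{and}\quad A_j\le2t.$$

The $n$ steps after $j$ are independent of this event, so we may also require them to sum to at most $Cnt$.

Put $X=(u+t/4)/\sqrt t+1$ and $X'=X+\sqrt t/2$. Let $\Phi$ be a smooth monotone step from $0$ to $1$ on $[X,X']$, with $|\Phi^{(i)}|\le Ct^{-i/2}$ for $i\le3$. For a small constant $c_2$, define

$$F'=-(1-\Phi)t^{-1/2}-2\epsilon\Phi+c_2t\,\Phi'\qquad\text{on }(-\infty,X'+c_2t/(2\epsilon)],$$

and let $F$ level off over the next unit interval. This function descends by at most $C$, climbs a wall of height about $c_2t$, and then descends by $c_2t$ at slope $2\epsilon$. For $t_1$ large and $c_2$ small, it has $L=\rho=1$ and $F(0)-F^\star\le C$.

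On our event, the iterates among the first $n$ behave as follows. Up to step $j$ they remain below $X$, where $|F'|=t^{-1/2}\ge2\epsilon$. Step $j$ jumps over the wall. The later iterates lie between $X'$ and $X+2\sqrt t+C\epsilon nt$. For small $c_1$ and $\epsilon$, this interval lies in the region of slope $-2\epsilon$. So $|F'|\ge2\epsilon$ at all of the first $n$ iterates.

**Without randomness.** Let $r=\alpha\min\{2\epsilon,c_0\}$ be the step length at gradient norm $2\epsilon$.

- If $r\le4\epsilon$, the method needs at least $\epsilon^{-2}/4$ steps on $F_0$.
- If $4\epsilon<r<8\pi$, take $F(x)=2\epsilon x^2/r$.
- If $r\ge8\pi$, take $F(x)=-(2\epsilon/\lambda)\cos\lambda x$, with $\lambda\in[1/2,1]$ chosen so that $\sin(\lambda r/2)=1$.

In the last two cases, start at $x^0=r/2$. The iterates then alternate between $\pm r/2$ forever, with $|F'|=2\epsilon$. □
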